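# Counting Local Acceptances: A Short Convergence Proof for a Decentralized Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of Wang's convergence theorem for a gradient-tracked trust-region method in which every agent accepts or rejects its own step. The hypotheses are unchanged: smooth objectives with a lower-bounded average, uniformly bounded and positive definite models, exact subproblem solutions, uniformly contractive communication, and Wang's stability conditions. We recover every conclusion, including the explicit best-iterate bound. The original proof transports gradients across overlapping windows of rounds, to a separate acceptance time for each agent. We keep its one-round energy estimate, which we rederive, and replace the transport by a count. Each round lowers the energy by at least a fixed multiple of the squared residual times the fraction of accepting agents. This gives a smaller constant, and also an iteration bound in which the window length appears only as an additive term.

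**Keywords:** Decentralized optimization · Trust-region method · Gradient tracking · Local rejection · Iteration complexity

**Mathematics Subject Classification:** 90C30 · 90C26 · 65K05

## 1 Introduction

A network of $n\ge2$ agents seeks a stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is known only to agent $i$. In the method of Wang [10], each agent computes a trust-region (TR) step from a local estimate of $\nabla f$ and submits it to a private ratio test. Under smoothness, communication, and stability conditions (Assumptions 2.1 and 3.1 below), [10, Theorem 4.3] shows that the combined stationarity, consensus, and tracking residual $R_k$ tends to zero. It also gives an explicit $\mathcal O(\epsilon^{-2})$ bound on the number of rounds needed to reach $R_k\le\epsilon$.

The obstacle is that a rejecting agent takes no step, however large its gradient estimate may be. Wang overcomes it by waiting until every agent has accepted and estimating how far the gradient has moved in the meantime. We show that this wait is unnecessary. Under the same assumptions, Wang's energy $\mathcal V_k$ satisfies

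$$\bar a_kR_k^2\le \mathrm{const}\cdot(\mathcal V_k-\mathcal V_{k+1}),\qquad R_k^2\le \mathrm{const}\cdot(\mathcal V_k-f_{\rm low}),$$

where $\bar a_k$ is the fraction of agents that accept in round $k$ and $f_{\rm low}$ is a lower bound for $f$. The rate follows by summing and counting acceptances.

### 1.1 Related Work and the Step Replaced

The only earlier proof of the theorem known to us is that of [10]. The algorithm, the stability conditions, the energy, and the Schur decomposition behind its decrease all come from that paper. The underlying consensus and tracking recursions are standard for gradient tracking (GT) [4, 8].

Other GT analyses treat neighboring settings. Wu and Wang [11] allow variable metrics but assume a positive directional lower bound at every node in every round, which fails at a rejection. Tian, Sun, and Scutari [9] treat asynchronous updates with bounded activation windows, and Zehtabi et al. [12] treat independent random participation. Pu et al. [7] show, for strongly convex objectives and constant step sizes, that a single agent with a positive step size can suffice.

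Our counting argument is modeled on centralized complexity analysis. For radii proportional to the gradient norm, Curtis, Lubberts, and Robinson [2] charge each successful iteration to a decrease in $f$ and bound the runs of unsuccessful ones. Cartis, Gould, and Toint [1] bound the total number of unsuccessful iterations in terms of the successful ones. Weighted sums of squared gradient norms are also a familiar device [3]. Here we count each local acceptance as $1/n$ of a successful iteration.

### 1.2 Contributions and Scope

All results on the method require Assumptions 2.1 and 3.1, which are exactly the hypotheses of [10, Theorem 4.3].

1. Theorem 4.2 recovers that theorem in full, with a smaller constant. Its proof needs no nodewise acceptance times, no estimate of gradient drift, and no summation over overlapping windows.

2. Corollary 4.3 uses the same inequality to remove the window length as a factor of $\epsilon^{-2}$ in the iteration bound.

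Lemmas 3.1 and 4.1 are condensed versions of estimates in [10], and we prove both from the definitions. The new step is the passage from these estimates to stationarity. The only optimization results quoted without proof are the descent lemma and the optimality conditions of the TR subproblem.

Section 2 recalls the method, Section 3 treats a single round, and Section 4 proves the theorem. Section 5 concludes.

### 1.3 Notation

For $X,Y\in\mathbb R^{n\times d}$ with rows $x_i^{\mathsf T},y_i^{\mathsf T}$, let $\langle X,Y\rangle_n=n^{-1}\sum_ix_i^{\mathsf T}y_i$, with norm $\|\cdot\|_n$. Vectors carry the Euclidean norm, and linear maps carry the induced norms. The isometry $Sx=\mathbf 1x^{\mathsf T}$ has adjoint $S^*X=\bar x:=n^{-1}\sum_ix_i$. With $\mathcal I$ the identity, put $\mathcal P=SS^*$, $\mathcal Q=\mathcal I-\mathcal P$, and $X_\perp=\mathcal QX$. Then

$$\langle X,Y\rangle_n=\bar x^{\mathsf T}\bar y+\langle X_\perp,Y_\perp\rangle_n.$$

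The matrix $G(X)$ has rows $\nabla f_i(x_i)^{\mathsf T}$, and $(\cdot)_+$ is the positive part. For iterates $X^k$ and trackers $Y^k$, the residuals are

$$g_k=\|\nabla f(\bar x^k)\|,\quad c_k=\|X^k_\perp\|_n,\quad t_k=\|Y^k_\perp\|_n,\quad R_k=(g_k^2+c_k^2+t_k^2)^{1/2}. \tag{2}$$

When $k$ is suppressed, a superscript $+$ refers to round $k+1$.

## 2 The Trust-Region Iteration with Gradient Tracking

**Assumption 2.1** (Objectives, models, and communication)**.** *The gradients $\nabla f_i$ are $L$-Lipschitz on $\mathbb R^d$ with $L>0$, and $f\ge f_{\rm low}>-\infty$. The symmetric models satisfy $b_{\min}I\preceq B_i^k\preceq b_{\max}I$ with $b_{\min}>0$. The linear communication maps satisfy $\mathcal T_k\mathcal P=\mathcal P\mathcal T_k=\mathcal P$ and $\|\mathcal Q\mathcal T_k\mathcal Q\|\le\beta<1$. Initially, $\bar y^0=S^*G(X^0)$.*

The parameters are $\alpha\in(0,1]$, thresholds $0<\eta_1<\eta_2<1$, factors $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, and initial radius factors $0<\delta_i^0\le\delta_{\max}<\infty$. In round $k$, agent $i$ computes

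$$p=\operatorname*{argmin}_{\|p'\|\le\delta\|y\|}\left\{y^{\mathsf T}p'+\tfrac12p'^{\mathsf T}Bp'\right\},\qquad s=\alpha p, \tag{3}$$

where $(x,y,B,\delta)=(x_i^k,y_i^k,B_i^k,\delta_i^k)$. If $y\ne0$, it forms $\rho=\mathrm{Ared}/\mathrm{Pred}$ from

$$\mathrm{Pred}=-y^{\mathsf T}s-\tfrac12s^{\mathsf T}Bs,\qquad \mathrm{Ared}=f_i(x)-f_i(x+s)-(y-\nabla f_i(x))^{\mathsf T}s.$$

If $y=0$, we put $\rho=1$. The indicator $a_i^k$ is $1$ when $\rho\ge\eta_1$ (acceptance) and $0$ otherwise (rejection). The next radius factor is

$$\delta_i^{k+1}=\begin{cases}\gamma_{\rm dec}\delta,&\rho<\eta_1,\\ \delta,&\eta_1\le\rho<\eta_2,\\ \min\{\gamma_{\rm inc}\delta,\delta_{\max}\},&\rho\ge\eta_2.\end{cases}$$

With the steps $d_i^k=a_i^ks$ stacked in $D^k$, the round ends with

$$X^{k+1}=\mathcal T_k[X^k+D^k],\qquad Y^{k+1}=\mathcal T_kY^k+G(X^{k+1})-G(X^k). \tag{4}$$

We write $\bar a_k=n^{-1}\sum_ia_i^k$. Following [10], a round is *productive* if $\bar a_k>0$ and *all-rejected* otherwise.

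**Two textbook facts.** The descent lemma [5, Lemma 1.2.3] states that a function $\phi$ with $L$-Lipschitz gradient, such as $f$ or $f_i$, satisfies

$$\phi(x+s)\le\phi(x)+\nabla\phi(x)^{\mathsf T}s+\tfrac L2\|s\|^2\qquad\text{for all }x,s. \tag{5}$$

The solution of (3) has a multiplier $\lambda=\lambda_i^k\ge0$ with

$$(B+\lambda I)p=-y,\qquad\lambda(\|p\|-\delta\|y\|)=0 \tag{6}$$

[6, Theorem 4.1]. At $y=0$ every $\lambda\ge0$ satisfies (6). Wang selects $(\delta^{-1}-\lambda_{\min}(B))_+$, and our proof works for any selection. For $y\ne0$, (6) gives $p\ne0$ and

$$\mathrm{Pred}\ge\alpha\{(1-\alpha/2)b_{\min}+\lambda\}\|p\|^2>0. \tag{7}$$

**Steps and means.** Let $\mathcal A_k$ be the self-adjoint operator that applies $A_i^k=a_i^k(B_i^k+\lambda_i^kI)^{-1}$ to the $i$th row. By (6), $D^k=-\alpha\mathcal A_kY^k$. Communication preserves means and satisfies $\|\mathcal Q\mathcal T_kX\|_n\le\beta\|X_\perp\|_n$. Averaging (4) therefore gives $\bar y^k=S^*G(X^k)$ by induction, and

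$$\bar x^{k+1}=\bar x^k+\bar d^k,\qquad\|\bar y^k-\nabla f(\bar x^k)\|\le\|G(X^k)-G(S\bar x^k)\|_n\le Lc_k. \tag{8}$$

## 3 Geometry and Energy of a Single Round

### 3.1 Stability Conditions

Wang's conditions involve the Lipschitz constant $\kappa_f\le L$ of $x\mapsto\mathcal QG(Sx)$ and the operators

$$\bar A_k=S^*\mathcal A_kS,\qquad K_{A,k}=\mathcal Q\mathcal A_kS,\qquad Z_k=\mathcal Q\mathcal A_k\mathcal Q-K_{A,k}\bar A_k^{-1}K_{A,k}^*. \tag{9}$$

In a productive round, $\bar A_k=n^{-1}\sum_iA_i^k$ is positive definite. In an all-rejected round $\mathcal A_k=0$, and we read negative powers of $\bar A_k$ as zero. The bounds (10) below then hold trivially, so these rounds need no separate treatment.

**Assumption 3.1** (Stability, [10, (38)–(39)])**.** *There are constants $\Gamma_A>0$ and $\chi_A,\sigma_A\ge0$ such that*

$$\|\bar A_k\|\le\Gamma_A,\qquad\|K_{A,k}\bar A_k^{-1/2}\|\le\chi_A,\qquad0\preceq Z_k\preceq\sigma_A\mathcal Q \tag{10}$$

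*in each productive round. Moreover, for some $\omega>0$ the numbers*

$$\begin{aligned}
q_M&=\max\{\beta+\omega L(1+\beta),\ \beta+\alpha\sigma_A\beta(1+\omega L)/\omega\},& a_M&=\alpha(1-\alpha L\Gamma_A/2),\\
d_M&=\alpha\{\beta(1+\omega L)\chi_A+\omega\kappa_f\sqrt{\Gamma_A}\},& j_M&=\alpha\max\{L\sqrt{\Gamma_A},\chi_A/\omega\}
\end{aligned}$$

*satisfy*

$$q_M<1,\qquad a_M(1-q_M)>j_Md_M. \tag{11}$$

Let $w=j_M/(2d_M)$ when $d_M>0$, and fix any $w>j_M^2/[4a_M(1-q_M^2)]$ when $d_M=0$. In either case $w>0$. The energy is

$$\mathcal V_k=f(\bar x^k)+wr_k^2,\qquad r_k=c_k+\omega t_k, \tag{12}$$

and $\nu$ denotes the least eigenvalue of

$$N_M=\begin{pmatrix}a_M-wd_M^2&-j_M/2-wq_Md_M\\-j_M/2-wq_Md_M&w(1-q_M^2)\end{pmatrix}.$$

### 3.2 Energy Decrease

We describe the step through the vector and scalar

$$z_k=\bar y^k+\bar A_k^{-1}K_{A,k}^*Y^k_\perp,\qquad u_k=\|\bar A_k^{1/2}z_k\|. \tag{13}$$

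In a productive round, $z_k$ is the average of the trackers with matrix weights $A_i^k$.

**Lemma 3.1** (One round, cf. [10, (43)–(45)])**.** *Under Assumptions 2.1 and 3.1, $0<\nu\le\min\{1,w\}$, and for all $k$,*

$$\langle Y^k,\mathcal A_kY^k\rangle_n\le u_k^2+\sigma_At_k^2,\qquad\mathcal V_k-\mathcal V_{k+1}\ge\nu(u_k^2+r_k^2). \tag{14}$$

*Proof.* Write $Y=S\bar y+Y_\perp$. The definitions (9) and (13) give

$$S^*\mathcal AY=\bar A\bar y+K_A^*Y_\perp=\bar Az,\qquad\mathcal Q\mathcal AY=K_Az+ZY_\perp. \tag{15}$$

Multiplying the first relation by $z^{\mathsf T}$ yields

$$u^2=\bar y^{\mathsf T}\bar Az+\langle Y_\perp,K_Az\rangle_n. \tag{16}$$

Hence $\langle Y,\mathcal AY\rangle_n=u^2+\langle Y_\perp,ZY_\perp\rangle_n$, and the first inequality in (14) follows. By (10) and (15),

$$\|K_Az\|_n\le\chi_Au,\qquad\|\bar d\|\le\alpha\sqrt{\Gamma_A}\,u,\qquad\|D_\perp\|_n\le\alpha(\chi_Au+\sigma_At). \tag{17}$$

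Since $\bar d=-\alpha\bar Az$, (16) gives $\bar y^{\mathsf T}\bar d\le-\alpha u^2+\alpha\chi_Atu$. Thus (5), (8), and (17) imply

$$f(\bar x^+)-f(\bar x)\le\bar y^{\mathsf T}\bar d+Lc\|\bar d\|+\tfrac L2\|\bar d\|^2\le-a_Mu^2+j_Mur. \tag{18}$$

Next apply $\mathcal Q$ to (4), and compare $G(X)$ with $G(X^+)$ by way of $G(S\bar x)$ and $G(S\bar x^+)$. This gives

$$c^+\le\beta(c+\|D_\perp\|_n),\qquad t^+\le\beta t+Lc+\kappa_f\|\bar d\|+Lc^+.$$

Together with (17), these bounds yield

$$r^+\le\beta(1+\omega L)(c+\|D_\perp\|_n)+\omega(\beta t+Lc+\kappa_f\|\bar d\|)\le q_Mr+d_Mu. \tag{19}$$

By (18) and (19),

$$\mathcal V-\mathcal V^+\ge a_Mu^2-j_Mur+wr^2-w(q_Mr+d_Mu)^2=(u,r)N_M(u,r)^{\mathsf T}\ge\nu(u^2+r^2).$$

Finally, (11) and the choice of $w$ give

$$\det N_M=w(1+q_M)\{a_M(1-q_M)-j_Md_M\}-(wd_M-j_M/2)^2>0.$$

As $w(1-q_M^2)>0$, we obtain $\nu>0$. The diagonal entries of $N_M$ are at most $1$ and $w$, respectively, and each bounds $\nu$ from above. □

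## 4 Convergence by Counting Acceptances

### 4.1 Radius Bounds and the Number of Acceptances

We use the constants of [10, Lemma 4.2]. Let

$$\Lambda=\left(\frac{\alpha(L-b_{\min})_+}{2(1-\eta_1)}-(1-\alpha/2)b_{\min}\right)_+,\qquad\delta_{\rm acc}=\frac1{b_{\max}+\Lambda}.$$

For $\Lambda=0$, put $\delta_{\min}=\min_i\delta_i^0$ and $T_{\rm acc}=1$. For $\Lambda>0$, put

$$\delta_{\min}=\min\{\min_i\delta_i^0,\ \gamma_{\rm dec}\delta_{\rm acc}\},\qquad T_{\rm acc}=1+\left\lceil\frac{(\log(\delta_{\max}/\delta_{\rm acc}))_+}{\log(1/\gamma_{\rm dec})}\right\rceil.$$

In both cases, $\theta_0=\{b_{\max}+(\delta_{\min}^{-1}-b_{\min})_+\}^{-1}$.

**Lemma 4.1** (Size and number of accepted steps)**.** *Under Assumption 2.1, for all $i,k$ and all integers $m\ge0$,*

$$\theta_0a_i^k\|y_i^k\|^2\le(y_i^k)^{\mathsf T}A_i^ky_i^k,\qquad\sum_{k<m}\bar a_k\ge\lfloor m/T_{\rm acc}\rfloor. \tag{20}$$

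*Proof.* At a rejection, $y\ne0$, and (5) gives

$$(1-\eta_1)\mathrm{Pred}<\mathrm{Pred}-\mathrm{Ared}\le\tfrac12\alpha^2(L-b_{\min})\|p\|^2.$$

By (7), this forces $\lambda<\Lambda$. Since (6) implies $\|y\|\le(b_{\max}+\lambda)\delta\|y\|$,

$$\text{a rejection requires }\Lambda>0\text{ and }\delta>\delta_{\rm acc}. \tag{21}$$

Only rejections decrease a radius factor, so all factors stay in $[\delta_{\min},\delta_{\max}]$. If $\Lambda>0$, then $\gamma_{\rm dec}^{T_{\rm acc}-1}\delta_{\max}\le\delta_{\rm acc}$. Thus (21) rules out $T_{\rm acc}$ consecutive rejections at any node, which proves the count.

The first inequality is trivial for $y=0$. If $y\ne0$ and $\lambda>0$, then (6) gives $\|y\|\ge(b_{\min}+\lambda)\delta\|y\|$. Hence $\lambda\le(\delta_{\min}^{-1}-b_{\min})_+$ whenever $y\ne0$, and so $(B+\lambda I)^{-1}\succeq\theta_0I$. □

### 4.2 The Convergence Theorem

Our constant is

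$$C_0=\max\{2/\theta_0,\ 1+2L^2,\ (3+2\sigma_A/\theta_0)/\omega^2\}.$$

The constant in [10, (41)] is $C=\max\{C_1,C_2\}$, where

$$C_1=3/\theta_0+3L^2(T_{\rm acc}-1)\alpha^2\Gamma_A,\qquad C_2=\max\{6L^2,(6+3\sigma_A/\theta_0)/\omega^2\}+\max\{1,\omega^{-2}\}.$$

The first entry of $C_0$ is less than $C_1$ and the other two are less than $C_2$, so $C_0<C$.

**Theorem 4.2** (Wang's theorem, with a smaller constant)**.** *Under Assumptions 2.1 and 3.1, $\nu>0$, and for every integer $K\ge T_{\rm acc}$,*

$$\min_{0\le k\le K-T_{\rm acc}}R_k^2\le\frac{C_0(\mathcal V_0-f_{\rm low})}{\nu\lfloor K/T_{\rm acc}\rfloor}\le\frac{CT_{\rm acc}(\mathcal V_0-f_{\rm low})}{\nu(K-T_{\rm acc}+1)}. \tag{22}$$

*The sequences $g_k$, $c_k$, $t_k$, $\|Y^k\|_n$, and $\|D^k\|_n$ tend to zero, and each accumulation point of $(X^k)$ equals $\mathbf 1(x^*)^{\mathsf T}$ for a stationary point $x^*$ of $f$.*

*Proof.* Lemma 3.1 gives $\nu>0$. In any round, every node satisfies

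$$a_ig^2\le2a_i\|y_i\|^2+2\|y_i-\nabla f(\bar x)\|^2.$$

Average over $i$. By (20) and (14), the first term on the right contributes at most $2(u^2+\sigma_At^2)/\theta_0$. By (8), the second contributes at most $2(t^2+L^2c^2)$. Adding $c^2+t^2$ and using (14) again, we obtain

$$\bar a_kR_k^2\le C_0(u_k^2+r_k^2)\le\frac{C_0}\nu(\mathcal V_k-\mathcal V_{k+1}). \tag{23}$$

Taking $s=-\nabla f(\bar x^m)/L$ in (5) gives $g_m^2\le2L(f(\bar x^m)-f_{\rm low})$. Since $2L\le1+2L^2\le C_0$ and $\nu\le\min\{1,w\}$,

$$R_m^2\le C_0\{f(\bar x^m)-f_{\rm low}+r_m^2\}\le\frac{C_0}\nu(\mathcal V_m-f_{\rm low}). \tag{24}$$

Sum (23) over $k<m$ and add (24). For every $m\ge0$,

$$R_m^2+\sum_{k<m}\bar a_kR_k^2\le\frac{C_0}\nu(\mathcal V_0-f_{\rm low}). \tag{25}$$

Take $m=K-T_{\rm acc}$. By (20), the weights on the left add up to at least

$$1+\lfloor m/T_{\rm acc}\rfloor=\lfloor K/T_{\rm acc}\rfloor\ge(K-T_{\rm acc}+1)/T_{\rm acc}.$$

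This proves (22).

Because $\mathcal V_k\ge f_{\rm low}$, (14) gives $r_k\to0$, and hence $c_k,t_k\to0$. There are infinitely many productive rounds by (20), and each has $\bar a_k\ge1/n$. So (25) gives $g_k\to0$ along these rounds. An all-rejected round leaves $\bar x$ unchanged, so its value of $g_k$ equals that of the next productive round. Therefore $g_k\to0$ along the whole sequence.

The remaining limits follow from $\|Y^k\|_n\le g_k+Lc_k+t_k$ and the radius constraint, which gives $\|D^k\|_n\le\alpha\delta_{\max}\|Y^k\|_n$. The assertion about accumulation points follows from $c_k,g_k\to0$ and the continuity of $\nabla f$. □

**Comparison with the original proof.** After establishing energy decrease, [10] chooses a future acceptance time for each pair of a round and a node. It then bounds the drift of the mean gradient up to that time, regroups the nodes by their times, and sums over overlapping windows. These four steps are replaced by (23) and (24), each of which concerns a single round. The drift estimate is the source of the term $3L^2(T_{\rm acc}-1)\alpha^2\Gamma_A$ in $C_1$, which has no counterpart in $C_0$.

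The preparation is also lighter. We use neither the spectral upper bounds on individual inverse blocks nor the multiplier bounds at zero trackers from [10, Lemma 4.1]. The projector factorization of [10, Lemma 3.4] is not needed either.

The window argument does yield a by-product outside the statement of the theorem, namely a bound on the unweighted sum $\sum_kR_k^2$. Inequality (25) controls the acceptance-weighted sum instead.

### 4.3 Other Counts and Other Acceptance Rules

Any lower bound on the number of acceptances can be inserted in (25). The logarithmic count familiar from [1] gives the following.

**Corollary 4.3** (Additive dependence on the window length)**.** *Let Assumptions 2.1 and 3.1 hold, and put $\tau=1+\log\gamma_{\rm inc}/\log(1/\gamma_{\rm dec})$. For every integer $m>T_{\rm acc}$,*

$$\min_{0\le k\le m}R_k^2\le\frac{\tau C_0(\mathcal V_0-f_{\rm low})}{\nu(m-T_{\rm acc})}.$$

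*Proof.* Suppose a node accepts $h$ of its first $m$ trials. By (25), it suffices to show that $\tau h\ge m-T_{\rm acc}$ for each node. This is clear if $h=m$. Otherwise, let $\delta$ be the node's radius factor at its last rejection among these trials. By (21) and $\gamma_{\rm inc}=\gamma_{\rm dec}^{1-\tau}$,

$$\gamma_{\rm dec}^{T_{\rm acc}-1}\delta_{\max}\le\delta_{\rm acc}<\delta\le\gamma_{\rm inc}^h\gamma_{\rm dec}^{m-h-1}\delta_{\max}=\gamma_{\rm dec}^{m-1-\tau h}\delta_{\max}.$$

Comparing exponents completes the proof. □

For doubling and halving, $\tau=2$, whatever the value of $T_{\rm acc}$. The other constants may still depend on the radius parameters through $\theta_0$ and the bounds (10).

*Remark 4.4* (Arbitrary decisions). Consider (4) with $d_i^k=-\alpha A_i^ky_i^k$ and $A_i^k=a_i^kH_i^k$, where $\alpha\in(0,1]$, the indicators $a_i^k\in\{0,1\}$ are arbitrary, and the symmetric matrices satisfy $H_i^k\succeq\theta_0I$ for some $\theta_0>0$. Keep Assumption 3.1 and the objective, communication, and initialization conditions of Assumption 2.1. The proof of Lemma 3.1 applies verbatim, and the first inequality in (20) is immediate, so (25) holds. The limit argument above then gives $R_k\to0$ whenever infinitely many rounds are productive. Acceptance windows are not needed for this conclusion, and some agents may reject forever.

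## 5 Conclusions

Under its original hypotheses, Wang's theorem follows from a one-round energy estimate and a count of accepted trials. Weighting the residual by the accepted fraction avoids any estimate of gradient drift between rounds and improves the constant. The stability conditions remain assumptions on the whole trajectory, and our argument does not weaken them. Parameter ranges that guarantee them, and an example that satisfies them with recurring rejections, are given in [10, Propositions 4.4 and 4.6].
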